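# Half a Dimension per Head: The Cost of Agreement in the Multiverse Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

The multiverse loss trains $m$ softmax heads on one representation while keeping the weight vectors of each class mutually orthogonal. The heads nevertheless tend to output the same probabilities. We ask how many dimensions exact agreement costs, beyond the $\rho$ that a single head needs. The known construction spends $m-1$. For $m\le\rho$, we prove that $\lceil m/2\rceil$ always suffice. This is exactly optimal for a generic classifier with many classes, except that three heads cost one dimension. For any number $c$ of classes, the generic cost is $m\min\{1/2,\,1-\rho/c\}$ up to an error of $1+m^2/c$, so there is a transition at $c=2\rho$. We also show that weight decay restores the count $m-1$, and that with this many spare dimensions the multiverse objective reduces to a single-head objective.

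## 1. Introduction

How well a representation transfers depends on the loss used to learn it. Littwin and Wolf [9] improved transfer by attaching $m$ classifiers to the same layer and requiring the $m$ weight vectors of every class to be orthogonal. They reported that the classifiers produce identical probabilities, that the representation loses rank, and that its Fisher spectrum improves.

The first two observations are linked. Weights can be changed freely along directions in which the data do not vary, and $m-1$ such directions suffice to turn one classifier into $m$ orthogonal copies [9, Thm. 4]. It is natural to expect that each additional head must consume a dimension. To our knowledge, the true rate has not been investigated.

The expectation fails because softmax has a second symmetry: a head may add one vector to the weights of all its classes. Although this vector cannot depend on the class, it saves half of the dimensions, however many classes there are.

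We establish four results.

1. Two heads can share one spare dimension, by an explicit formula (Thm. 1).
2. For generic classifiers, a substantially better rate is possible only when there are fewer than about $2\rho$ classes, and we determine the rate in that range too (Thm. 2).
3. With many classes, the construction is exactly optimal for every $m$ (Thm. 3).
4. Under weight decay, the multiverse objective is bounded below by a single-head objective. Generically and with many classes, it meets this bound exactly when $m-1$ dimensions are spare (Thm. 4).

## 2. Related work

The closest work is [9]. Besides the construction with $m-1$ directions, it shows that two agreeing orthogonal heads on a full rank representation confine the class weights to a quadric [9, Thm. 2]. It gives no lower bound that grows with $m$. Malkiel and Wolf [10] use up to 1024 heads and select their number empirically. For a single head, the required dimension is a matrix rank, as in the softmax bottleneck of Yang et al. [13].

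For one class, our problem is to extend $m$ vectors to orthogonal ones using few new coordinates. Extensions to orthogonal bases characterize strictly scalable frames [7, Cor. 2.8]. In terms of Gram matrices, one minimizes the rank of a positive semidefinite matrix with prescribed off-diagonal entries. This is Shapiro's problem in factor analysis [11]. For generic entries, the rank is at least the Ledermann bound $(2m+1-\sqrt{8m+1})/2$, which is about $m-\sqrt{2m}$ [8, 11]. We must extend many translates of one configuration, which we are free to design, and this lets us go well below that bound. The ratio $1/2$ also appears in the identifiability condition of Anderson and Rubin [2].

Our proofs borrow several tools. The constructions use Householder reflections. Thm. 2 uses a real analogue of Bouchet's isotropic systems [4] and the principal partition of a supermodular function [6]. Lemma 4 uses a standard argument about componentwise squares of subspaces [12], and its count $2q-1$ is of the kind known from the Alder–Strassen bound [1].

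## 3. Preliminaries and notation

| Symbol | Meaning |
|---|---|
| $n,\ c,\ m$ | Numbers of samples, classes (index $j$) and heads (index $r$), with $m\ge2$ |
| $D$ | $d\times n$ representation |
| $F^r=[f^r_1\dots f^r_c],\ b^r$ | Weights and biases of head $r$ |
| $L$ | Cross entropy loss of one head |
| $\Pi,\ \rho$ | $n\times c$ table of probabilities, and its logit rank |
| $G=[g_1\dots g_c]$ | A single head in $\mathbb R^\rho$ that produces $\Pi$ |
| $\mathbf 1,\ e_i,\ H_c$ | All-ones vector, basis vector, and $I-\mathbf 1\mathbf 1^\top/c$ |
| $\mathbb R^E$ | Vectors of $\mathbb R^m$ supported in $E\subseteq[m]$ |

*Table 1: Notation.*

Let $\Pi$ be a table of positive class probabilities, with logit rank $\rho=\operatorname{rank}H_n(\log\Pi)H_c\ge1$. We can write
$$\Pi=\operatorname{softmax}(D_0^\top G+\mathbf 1b^\top),$$
where $D_0\in\mathbb R^{\rho\times n}$ is centered and has rank $\rho$, and the columns of $G$ affinely span $\mathbb R^\rho$. In particular, $c>\rho$.

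Heads are *orthogonal* if, for each $j$, the vectors $f_j^1,\dots,f_j^m$ are nonzero and pairwise orthogonal. The *cost* $k_m$ of $\Pi$ is the least $k$ such that some representation of dimension $\rho+k$ carries $m$ orthogonal heads that all output $\Pi$.

We also consider the fixed *padded* representation, obtained by appending $k$ zero rows to $D_0$. Up to translation and rotation, every representation has this form, with $\rho$ its centered rank. We say that it has $k$ *null directions*.

A statement holds for *generic* $G$ if it holds outside a semialgebraic set of dimension less than $\rho c$. Such a set is nowhere dense and has measure zero. We use the following standard facts about semialgebraic sets and maps [3, 5].

- A subset of $\mathbb R^\rho$ with empty interior has dimension less than $\rho$.
- The union of a family of sets of dimension at most $a$, indexed by a set of dimension $a'$, has dimension at most $a+a'$.
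- A family of nonempty sets indexed by a nonempty open set has a selection that is $C^1$ on some nonempty open subset.

For $V=[v_1\dots v_m]\in\mathbb R^{\rho\times m}$, let $\mathcal Z_k(V)$ be the set of $g\in\mathbb R^\rho$ for which there exist $w_1,\dots,w_m\in\mathbb R^k$ making the vectors
$$(g+v_r,\ w_r),\qquad r=1,\dots,m,$$
nonzero and pairwise orthogonal. The first lemma reduces our question to these sets.

**Lemma 1.** *We have $k_m\le k$ if and only if there are an invertible $B$ and a matrix $V$ with $Bg_j\in\mathcal Z_k(V)$ for all $j$. The matrix $B$ may be taken upper triangular. For the padded representation, the same criterion holds with $B=I$.*

*Proof.* Given $B$ and $V$, pad $B^{-\top}D_0$ with zeros and take $f_j^r=(Bg_j+v_r,w_{jr})$ and $b^r=b$. The vector $v_r$ changes all the logits of a sample equally, so every head outputs $\Pi$.

Conversely, suppose that $D$ has dimension $\rho+k$ and carries such heads. Center $D$, absorbing its mean into the biases, and let $P$ be the orthogonal projection onto its column space $U$. Centering the log probabilities gives
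$$D^\top F^rH_c=D_0^\top GH_c .$$
Since $D^\top$ is injective on $U$, the matrix $PF^rH_c$ does not depend on $r$ and has the same kernel as $GH_c$. It therefore equals $B'GH_c$ for an injective map $B':\mathbb R^\rho\to U$. After a rotation, $B'$ is an upper triangular matrix $B$ above $k$ zero rows. The first $\rho$ coordinates of $f_j^r$ are then $Bg_j+v_r$ for some $v_r$. For the padded representation, the displayed equation gives $B=I$ directly. ∎

## 4. Dimensionality of the shared representation

Define
$$\kappa(m)=\lceil m/2\rceil\quad(m\ne3),\qquad\kappa(3)=1 .$$
Our main constructions start from orthogonal vectors and apply a reflection that moves all of them by the same amount.

**Lemma 2.** *If $\|z\|^2=2\sigma$ and $z^\top u_r=-\sigma$ for all $r$, then the vectors $z+u_r$ have the same Gram matrix as the vectors $u_r$.*

*Proof.* We have $(z+u_r)^\top(z+u_s)=2\sigma-\sigma-\sigma+u_r^\top u_s$. ∎

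**Theorem 1.** *For every table $\Pi$:*

*(a) $k_m\le\max\{\kappa(m),\,m-\rho\}$, and this bound is achieved on the padded representation.*

*(b) If $m\le\rho$, then $k_m\le\left\lceil m\left(1-\frac{\rho-m}{c}\right)\right\rceil$.*

*Proof.* (a) We have $\mathcal Z_k(tV)=t\mathcal Z_k(V)$ for $t>0$. It is therefore enough to find $V$ such that $\mathcal Z_k(V)$ contains a neighborhood of the origin.

Let $k=\max\{\lceil m/2\rceil,m-\rho\}$ and $p=m-k$, so that $p\le\min\{k,\rho\}$. Take $\|g\|<1/k$ and write $g=(x,g')$ with $x\in\mathbb R^p$. Put $x_i=0$ for $p<i\le k$, and define
$$\sigma=\frac{1+\sqrt{1-k\|g'\|^2}}{k},\qquad h_i=\sqrt{\sigma^2-x_i^2}>0,\qquad z=(g,-h)\in\mathbb R^{\rho+k}.$$
Then $\|z\|^2=\|g'\|^2+k\sigma^2=2\sigma$. Consider the $m$ nonzero vectors
$$u_i^\pm=\Big(\pm e_i,\ \frac{\sigma\pm x_i}{h_i}\,e_i\Big)\quad(i\le p),\qquad u_i=(0,e_i)\quad(p<i\le k).\tag{1}$$
Vectors with different indices $i$ have disjoint supports, and $u_i^{+\top}u_i^-=-1+1=0$. Each vector has inner product $-\sigma$ with $z$. By Lemma 2, $g\in\mathcal Z_k(V)$, where the columns of $V$ are $\pm e_1,\dots,\pm e_p$ and $k-p$ zeros. This $V$ does not depend on $g$.

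It remains to achieve $k=1$ when $m=3$ and $\rho\ge2$. Let $v_1,v_2,v_3$ be unit vectors at mutual angles of $120^\circ$. For small $g$, the numbers $a_{rs}=-(g+v_r)^\top(g+v_s)$, $r\ne s$, are positive. For $\{r,s,t\}=\{1,2,3\}$, set $w_r=\sqrt{a_{rs}a_{rt}/a_{st}}$. Then $w_rw_s=a_{rs}$, as required.

(b) Let $k$ be the stated bound, so $1\le k\le m$. Going cyclically through the classes, form $m$ consecutive blocks of $\rho-m$ classes each. Every class belongs to at least $\lfloor m(\rho-m)/c\rfloor=m-k$ blocks.

The linear functionals that vanish on the vectors $g_j$ of one block form a space of dimension at least $m$. We can thus choose $m$ independent functionals, one for each block, and use them as the first $m$ rows of an invertible $B$. For each $j$, the first $m$ coordinates $x_1,\dots,x_m$ of $g=Bg_j$ vanish outside some set $T$ of size $k$.

Let $\sigma=1/m$ and $a=\sigma(e_1+\dots+e_m)$. Since $\|a\|^2=\sigma$, we can scale $B$ down until $\|g-a\|^2<2\sigma$ for every class. For the class at hand, index the $k$ new coordinates by $T$, and put
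$$h=\sqrt{\frac{2\sigma-\|g-a\|^2}{k}},\qquad z=(g-a,\,-h\mathbf 1),\qquad
u_r=\begin{cases}(e_r,\ x_re_r/h)&r\in T,\\(e_r,\ 0)&r\notin T.\end{cases}$$
The $u_r$ are nonzero and orthogonal, and Lemma 2 applies. Hence $g\in\mathcal Z_k(V)$ with $v_r=e_r-a$. ∎

We next show that, between them, the two constructions are nearly optimal for every number of classes. Genericity enters only through the following count.

**Lemma 3.** *For generic $G$, the following holds for all subspaces $X\subseteq\mathbb R^m$ and all sets $E_1,\dots,E_c\subseteq[m]$. Suppose that $M:X\to\mathbb R^\rho$ is linear and injective, $\tau:X\to\mathbb R$ is linear, and $g_j^\top Mx=\tau(x)$ for all $j$ and all $x\in X\cap\mathbb R^{E_j}$. Then*
$$\sum_j\dim(X\cap\mathbb R^{E_j})\le(\rho+m)\dim X .$$

*Proof.* Fix the sets $E_j$ and the dimensions $\ell=\dim X\ge1$ and $\ell_j=\dim(X\cap\mathbb R^{E_j})$. There are finitely many choices. The triples $(X,M,\tau)$ form a semialgebraic family of dimension at most $\ell(m-\ell)+\ell(\rho+1)\le\ell(\rho+m)$. Each triple confines $G$ to an affine subspace of codimension $\sum_j\ell_j$. If this sum exceeds $\ell(\rho+m)$, the union of these subspaces has dimension less than $\rho c$. ∎

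**Theorem 2.** *For generic $G$,*
$$k_m\ \ge\ m\min\Big\{\frac12,\ 1-\frac{\rho+m}{c}\Big\}-1 .$$
*Consequently, if $m\le\rho$, then*
$$\Big|\,k_m-m\min\Big\{\frac12,\ 1-\frac{\rho}{c}\Big\}\Big|\ \le\ 1+\frac{m^2}{c}.$$

*Proof.* The second claim follows from the first and Thm. 1. For the first, we show that a low cost forces many classes to satisfy linear equations drawn from one common space, and then apply Lemma 3.

Let $k=k_m$, and take $f_j^r=(Bg_j+v_r,w_{jr})$ as in Lemma 1. Write $W_j=[w_{j1}\dots w_{jm}]$ and $\Lambda_j=\operatorname{diag}(\|f_j^r\|^2)_r$.

*Step 1: a supermodular function.* Equip $\mathbb R^m\oplus\mathbb R^m$ with the nondegenerate form $\omega((x,\xi),(x',\xi'))=x^\top\xi'-\xi^\top x'$. Write $Y^\omega$ for the complement of a subspace $Y$ with respect to $\omega$. The space
$$\Gamma=\{(x,\ V^\top Vx+t\mathbf 1):\ x\perp\mathbf 1,\ t\in\mathbb R\}$$
has dimension $m$, and $\omega$ vanishes on it. Hence $\Gamma^\omega=\Gamma$.

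Call $Y=\bigoplus_rY_r$ a *box* if each $Y_r$ is zero, the whole $(x_r,\xi_r)$ plane, or a line $\xi_r=sx_r$ with $s>0$. Boxes are closed under sums, intersections and complements. Taking complements fixes each line and exchanges zero with the plane. For a box $Y$, define
$$\psi(Y)=2\dim(\Gamma\cap Y)-\dim Y .$$
Then
$$\psi(Y)+\psi(Y')\le\psi(Y\cap Y')+\psi(Y+Y'),\qquad\psi(Y^\omega)=\psi(Y).\tag{2}$$
The inequality follows from $(\Gamma\cap Y)+(\Gamma\cap Y')\subseteq\Gamma\cap(Y+Y')$. The equality holds because $\Gamma\cap Y^\omega=(\Gamma+Y)^\omega$ has dimension $m-\dim Y+\dim(\Gamma\cap Y)$.

*Step 2: the box of a class.* Let $Y^j=\{(x,\Lambda_jx):x\in\mathbb R^m\}$, a box equal to its own complement. For $x\perp\mathbf 1$ we have $\sum_rx_rf_j^r=(Vx,W_jx)$. Taking inner products with $f_j^1,\dots,f_j^m$ gives
$$\Lambda_jx=V^\top Vx+(g_j^\top B^\top Vx)\mathbf 1+W_j^\top W_jx.\tag{3}$$
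Every $x\in\mathbf 1^\perp\cap\ker W_j$ thus yields an element of $\Gamma\cap Y^j$, and so
$$\psi(Y^j)\ge2(m-k-1)-m=m-2k-2.\tag{4}$$
Conversely, suppose that $x\perp\mathbf 1$ and $\Lambda_jx=V^\top Vx+t\mathbf 1$. Multiplying (3) by $x^\top$ shows that $W_jx=0$. Therefore
$$t=g_j^\top B^\top Vx\qquad\text{on }\Gamma\cap Y^j.\tag{5}$$

*Step 3: a common reference box.* Let $\psi^*$ be the maximum of $\psi$, so $0\le\psi^*\le m$. Let $Y$ be a maximizer of least dimension. By (2), $Y\cap Y^\omega$ is also a maximizer, and hence $Y\subseteq Y^\omega$. Thus $Y_r$ is a line for $r$ in some set $S$, and is zero otherwise.

Put $Y'=(Y^j+Y)^\omega=Y^j\cap Y^\omega$, and note that $Y'\cap Y=Y^j\cap Y$. Two applications of (2) give
$$\psi(Y^j)+\psi^*\le\psi(Y^j\cap Y)+\psi(Y'),\qquad\psi(Y')+\psi^*\le\psi(Y^j\cap Y)+\psi^* .$$
Hence
$$\psi(Y^j)\le2\psi(Y^j\cap Y)-\psi^*.\tag{6}$$

*Step 4: using genericity.* An element $(x,\xi)$ of $\Gamma\cap Y$ is determined by $x$. Let $X\subseteq\mathbb R^S$ be the space of these $x$. The parameter $t$ is a linear function on $X$. Also, $V$ is injective on $X$, because the slopes are positive and so $\|Vx\|^2=x^\top\xi>0$ for $x\ne0$.

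Let $E_j=\{r\in S:Y^j_r=Y_r\}$, and let $\nu(T)=\dim(X\cap\mathbb R^T)$ for $T\subseteq S$. The function $\nu$ is increasing and supermodular. The box that keeps only the lines of $Y$ indexed by $T$ has $\psi=2\nu(T)-|T|$. For $T=E_j$, this box is $Y^j\cap Y$. By (5), Lemma 3 applies to $X\cap\mathbb R^T$ with $M=B^\top V$, and gives
$$\sum_j\nu(E_j\cap T)\le(\rho+m)\,\nu(T)\qquad\text{for all }T\subseteq S.\tag{7}$$

*Step 5: averaging over the classes.* For $E\subseteq S$ and $\theta\in[1,2]$, let
$$\eta_E(\theta)=\max_{T\subseteq E}\big(\theta\nu(T)-|T|\big).$$
This function is continuous and piecewise linear, and $\eta_E(1)=0$. Away from its breakpoints, its derivative equals $\nu(T)$ for any maximizer $T$.

Let $T_\theta$ be a maximizer for $\eta_S(\theta)$. If $T$ is a maximizer for $\eta_{E_j}(\theta)$, then so is $T\cap T_\theta$, by supermodularity and because $T\cup T_\theta$ is no better than $T_\theta$. Thus, for all but finitely many $\theta$, inequality (7) gives
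$$\sum_j\eta_{E_j}'(\theta)\le\sum_j\nu(E_j\cap T_\theta)\le(\rho+m)\,\eta_S'(\theta).$$
Integrating over $[1,2]$, we obtain
$$\sum_j\psi(Y^j\cap Y)\le\sum_j\eta_{E_j}(2)\le(\rho+m)\,\eta_S(2)=(\rho+m)\psi^* .$$
Finally, averaging (4) and (6) over $j$ yields
$$m-2k-2\le\Big(\frac{2(\rho+m)}c-1\Big)\psi^*\le m\max\Big\{0,\ \frac{2(\rho+m)}c-1\Big\},$$
which rearranges to the claim. ∎

Once $c\ge2(\rho+m)$, Thm. 2 gives $k_m\ge\lceil m/2\rceil-1$. The last dimension depends on nonlinear constraints, which we detect by differentiating with respect to the class vector.

**Lemma 4.** *If $\mathcal Z_k(V)$ has an interior point, then $k\ge\kappa(m)$.*

*Proof.* On some nonempty open set $O$, we can select a $C^1$ matrix $W(g)\in\mathbb R^{k\times m}$ such that
$$\Lambda(g)=A^\top A+W^\top W,\qquad A=V+g\mathbf 1^\top,$$
is diagonal and positive definite. Shrink $O$ so that $N=\ker W$ and $N_0=N\cap\mathbf 1^\perp$ have constant dimensions. Shrink it again to avoid the finitely many hyperplanes
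$$(g+v_t)^\top(v_r-v_s)=0\qquad(v_r\ne v_s).\tag{8}$$
Let $q=\dim N\ge m-k$. It suffices to prove that either $m\ge2q$ or $(m,q)=(3,2)$.

On $N$ we have $\Lambda x=A^\top Ax$, so $A$ is injective there. Let a subscript $\delta$ denote the derivative in the direction $\delta\in\mathbb R^\rho$, at a fixed point of $O$. For $x\in N$,
$$\Lambda_\delta x=(\delta^\top Ax)\mathbf 1+(\mathbf 1^\top x)A^\top\delta+W^\top W_\delta x.\tag{9}$$

*Case 1: $N=N_0$ on $O$.* By (9), each $\Lambda_\delta$ maps $N$ into $N^\perp$. Since $W$ has constant rank, the vector $u=(W^\top)^+\mathbf 1$, defined by the pseudoinverse, is $C^1$. It satisfies $W^\top u=\mathbf 1$, and $u=Wz$ for some $z$. Differentiating the first relation gives $u^\top W_\delta x=0$ for $x\in N$. Also $z^\top\mathbf 1=\|u\|^2>0$. Thus (9) yields
$$z^\top\Lambda_\delta x=\|u\|^2\,\delta^\top Ax\qquad(x\in N).$$
So no nonzero $x\in N$ is annihilated by all the $\Lambda_\delta$. These matrices form a linear space of diagonal matrices, so the kernel of one of them equals their common kernel. That matrix embeds $N$ in $N^\perp$, and $m\ge2q$.

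*Case 2: $\dim N_0=q-1$ on $O$.* By (9), $x^\top\Lambda_\delta x=2(\mathbf 1^\top x)(\delta^\top Ax)$ on $N$. The first factor is a nonzero linear form on $N$, and the second ranges over all linear forms on $N$. The diagonals of the $\Lambda_\delta$ therefore span at least $q$ dimensions. By (9) again, they are orthogonal to every componentwise product $x\circ x'$ with $x,x'\in N_0$.

Let $x^1,\dots,x^{q-1}$ be a basis of $N_0$ in reduced echelon form. The squares $x^a\circ x^a$ are independent, as their pivot coordinates show. Hence $m\ge2q-1$.

Suppose that $m=2q-1$, so $m\ge3$. The squares must then span all the products. For $a\ne b$, the product $x^a\circ x^b$ vanishes at every pivot and so is zero. The basis vectors thus have disjoint supports.

No support has size one, since $x^a\perp\mathbf 1$. A support of size two would give $x=e_r-e_s\in N$, with $Ax=v_r-v_s\ne0$. Any row $t\ne r,s$ of $\Lambda x=A^\top Ax$ would then give (8), which was excluded. Therefore $3(q-1)\le2q-1$, and $(m,q)=(3,2)$. ∎

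**Theorem 3.** *If $c>m\rho+\rho(\rho+1)/2$ and $G$ is generic, then*
$$k_m=\max\{\kappa(m),\ m-\rho\}.$$
*For the padded representation, this is the least possible number of null directions as soon as $c>m\rho$ and $G$ is generic.*

*Proof.* The upper bound is Thm. 1(a). Since $m$ nonzero orthogonal vectors need $m$ dimensions, $k_m\ge m-\rho$.

Let $k<\kappa(m)$. By Lemma 4, for fixed $B$ and $V$, the matrices $G$ with all $Bg_j\in\mathcal Z_k(V)$ form a set of dimension at most $c(\rho-1)$. The pairs $(B,V)$ of Lemma 1 have $m\rho+\rho(\rho+1)/2$ parameters, or $m\rho$ when $B=I$. Under the respective assumptions on $c$, the union of these sets has dimension less than $c\rho$. ∎

All minimizers of $L$ on a fixed representation output the same table. When $G$ is such a minimizer, Thm. 3 therefore tells us when orthogonal heads attain the total loss $m\min L$.

The quadratic term in the assumption on $c$ cannot be removed in general. For $m=2$ and $\rho\ge2$, Lemma 1 and Thales' theorem show that $k_2=0$ exactly when the $g_j$ lie on an ellipsoid. This happens on a nonempty open set of $G$ whenever $c\le\rho(\rho+3)/2$.

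## 5. Weight decay and Fisher spectrum properties

The offsets $v_r$ of Thm. 1 are invisible to the cross entropy, but weight decay charges for them. Write $L_\mu=L+\mu\|F\|_F^2$, and consider the training objective
$$J=\sum_rL_\mu(F^r,b^r)+\lambda\sum_j\sum_{r<s}|f_j^{r\top}f_j^s|,\qquad\lambda>2\mu>0 .$$
In [9], the stated value of $\lambda$ is ten times the weight decay. In this section zero weight vectors are allowed, and we assume that every class has a sample, so the minima over heads are attained.

On the padded representation, the weights minimizing $L_{m\mu}$ are unique. They have the form $(g_j,0)$ with $\sum_jg_j=0$. Here $G$ denotes this minimizer, and genericity is understood among matrices whose columns sum to zero.

**Theorem 4.** *Let the representation have centered rank $\rho$ and $k$ null directions.*

*(a) If $(\bar F,\bar b)$ is the average of the heads, then $J\ge mL_{m\mu}(\bar F,\bar b)$. Equality holds exactly when the weights of each class are pairwise orthogonal and all heads output the same table.*

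*(b) If $k\ge m-1$, then $\min J=m\min L_{m\mu}$.*

*(c) If $k<m-1$, $c>m\rho$ and $G$ is generic, then $\min J>m\min L_{m\mu}$.*

*Proof.* (a) Convexity gives $\sum_rL(F^r,b^r)\ge mL(\bar F,\bar b)$. Log-sum-exp is strictly convex modulo the addition of constants, so equality means that the tables coincide. For each class,
$$\mu\sum_r\|f_j^r\|^2+\lambda\sum_{r<s}|f_j^{r\top}f_j^s|\ \ge\ \mu\Big\|\sum_rf_j^r\Big\|^2=\mu m^2\|\bar f_j\|^2 .$$
Since $\lambda>2\mu$, equality here means orthogonality. Adding these inequalities proves (a).

(b) Take a regular simplex $s_1,\dots,s_m\in\mathbb R^{k}$ with $\sum_rs_r=0$ and $s_r^\top s_t=-1$ for $r\ne t$. The heads $f_j^r=(g_j,\|g_j\|s_r)$, each with the optimal bias, achieve equality in (a), and their average minimizes $L_{m\mu}$.

(c) Suppose that the minima are equal. By (a), there are pairwise orthogonal weights $f_j^r=(g_j+v_r,w_{jr})$ with $\sum_rv_r=0$ and $\sum_rw_{jr}=0$. Orthogonality gives
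$$\|f_j^r\|^2=f_j^{r\top}\sum_sf_j^s=m\,g_j^\top(g_j+v_r).$$
For $x\perp\mathbf 1$, it follows that
$$\|W_jx\|^2=m\sum_rx_r^2\big(\|g_j\|^2+g_j^\top v_r\big)-\|Vx\|^2 .$$
Since $k<m-1$, this quadratic form on $\mathbf 1^\perp$ is singular. For fixed $V$, the determinant of the right-hand side is a polynomial in $g_j$ with leading term $(m\|g_j\|^2)^{m-1}$. Each $g_j$ thus lies in a set of dimension at most $\rho-1$ determined by $V$.

Use $g_1,\dots,g_{c-1}$ as coordinates for $G$. The matrices $G$ that arise form a set of dimension at most $(m-1)\rho+(c-1)(\rho-1)$, which is less than $(c-1)\rho$. ∎

The theorem has a consequence for training the whole network.

**Corollary 1.** *Let the representation depend on parameters $\Theta$, with any regularizer $R(\Theta)$. Suppose that $mL_{m\mu}+R$ has a global minimizer with at least $m-1$ null directions. Then at every global minimizer of $J+R$, the weights of each class are pairwise orthogonal and the heads agree. Moreover, $\Theta$ and the averaged head globally minimize $mL_{m\mu}+R$.*

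*Proof.* By Thm. 4(a) and (b), the two objectives have the same minimum value. At a minimizer of $J+R$, equality must therefore hold in (a). ∎

Under this hypothesis, any Fisher spectrum obtained at a multiverse optimum, in the source or the target domain, is also obtained at a single-head optimum with rescaled regularization. A gain over that baseline must come from which solution the optimizer reaches.

## 6. Examples

For $m=4$ and $\rho=2$, construction (1) has a closed form. Scale the class vectors into the open square $(-1,1)^2$, and write one of them as $g=(\sin\alpha,\sin\beta)$ with $|\alpha|,|\beta|<\pi/2$. Its four weight vectors are
$$\big(\sin\alpha\pm1,\ \ \sin\beta,\ \ (\sin\alpha\pm1)\tan\alpha,\ \ -\cos\beta\big),$$
$$\big(\sin\alpha,\ \ \sin\beta\pm1,\ \ -\cos\alpha,\ \ (\sin\beta\pm1)\tan\beta\big).$$
They are pairwise orthogonal, and their first two coordinates differ from $g$ by offsets that are the same for all classes. Every planar classifier thus has four orthogonal copies in $\mathbb R^4$. Table 2 compares the counts for other $m$.

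| Heads $m$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 100 |
|---|---|---|---|---|---|---|---|---|
| Construction of [9] | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 99 |
| Ledermann bound for a generic Gram matrix | 1 | 1 | 2 | 3 | 3 | 4 | 5 | 87 |
| Exact cost $\kappa(m)$ | 1 | 1 | 2 | 3 | 3 | 4 | 4 | 50 |

*Table 2: Extra dimensions, for $m\le\rho$ and many generic classes.*

The face experiments of [9] use up to five heads and the 10,575 identities of CASIA [14]. For five heads, this number of classes satisfies the assumption of Thm. 3 for every $\rho\le140$.

## 7. Conclusions

For $m\le\rho$ and a generic classifier, exact agreement among orthogonal softmax heads costs about $\min\{1/2,\,1-\rho/c\}$ dimensions per head. With many classes, the total is exactly $\lceil m/2\rceil$, or one dimension when $m=3$. These lower bounds concern exact agreement, and do not cover approximate agreement reached as the weights diverge. Under weight decay the minimum is attained, and $m-1$ becomes the sharp number of null directions at which the multiverse objective reduces to that of a single head.

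## References

[1] A. Alder and V. Strassen. On the algorithmic complexity of associative algebras. *Theoretical Computer Science*, 15, 1981.

[2] T. W. Anderson and H. Rubin. Statistical inference in factor analysis. In *Third Berkeley Symposium on Mathematical Statistics and Probability*, 1956.

[3] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[4] A. Bouchet. Isotropic systems. *European Journal of Combinatorics*, 8, 1987.

[5] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[6] S. Fujishige. *Submodular Functions and Optimization*. Elsevier, 2nd edition, 2005.

[7] G. Kutyniok, K. A. Okoudjou, F. Philipp, and E. K. Tuley. Scalable frames. arXiv:1204.1880.

[8] W. Ledermann. On the rank of the reduced correlational matrix in multiple-factor analysis. *Psychometrika*, 2, 1937.

[9] E. Littwin and L. Wolf. The multiverse loss for robust transfer learning. In *CVPR*, 2016. arXiv:1511.09033.

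[10] I. Malkiel and L. Wolf. MML: Maximal multiverse learning for robust fine-tuning of language models. arXiv:1911.06182.

[11] L. Ning, T. T. Georgiou, A. Tannenbaum, and S. P. Boyd. Linear models based on noisy data and the Frisch scheme. arXiv:1304.3877.

[12] H. Randriambololona. On products and powers of linear codes under componentwise multiplication. arXiv:1312.0022.

[13] Z. Yang, Z. Dai, R. Salakhutdinov, and W. W. Cohen. Breaking the softmax bottleneck: A high-rank RNN language model. In *ICLR*, 2018.

[14] D. Yi, Z. Lei, S. Liao, and S. Z. Li. Learning face representation from scratch. arXiv:1411.7923.
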